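# The exact loss of rounding to an equilibrium in a multi-agent Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Assignment Problem with $k$ agents who own disjoint sets of jobs, where any job may be assigned to any machine. Agent $a$ evaluates the assignment of its own jobs by $q_a$ linear cost functions. We determine which losses can be guaranteed when a fractional assignment, such as the Kalai–Smorodinsky solution, is replaced by an integer one. The loss in each cost is measured in units of the largest change that moving one job can cause. Nonnegative losses $\gamma_1,\dots,\gamma_k$ can be guaranteed on all instances if and only if $\sum_a\max\{0,q_a-\gamma_a\}\le 1$. With one cost per agent, the best common guarantee is therefore $1-1/k$. This bounds the gap between the Equilibrium Assignment Problem and its linear relaxation, and the bound is attained for every $k\ge2$. The rounding takes polynomial time when the total number of cost functions is fixed.

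**Keywords:** competitive assignment; equilibrium; Kalai–Smorodinsky solution; rounding; integrality gap.

## 1 Introduction

With a single linear cost, the *Assignment Problem* (AP) has the same optimum as its linear relaxation. This fails when the jobs belong to several agents, each concerned with its own cost. Felici et al. (2009) studied the case of two agents and introduced the *Equilibrium Assignment Problem* (EAP), which minimises the larger of two normalised costs. They proved that EAP is $\mathcal{NP}$-hard and that its relaxation yields a Kalai–Smorodinsky bargaining solution. They also showed that a basic optimum of the relaxation is fractional on at most one cycle and rounds to two Pareto-optimal assignments. Both assignments can be far from the bargaining solution (Example 1). We ask how close to it an integer assignment can always be found.

When the jobs of each agent are interchangeable, the roundings of Lenstra et al. (1990) and Shmoys and Tardos (1993) lose at most one item per agent. In the related setting of scheduling on $k$ unrelated processors, Shchepin and Vakhania (2005) reduced the loss to $1-1/k$ times the largest item. These methods do not deal with long fractional cycles such as the one in Example 1.

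Such cycles have been studied in budgeted matching. Berger et al. (2011) cut them by the gasoline lemma when there is one budget, and Grandoni and Zenklusen (2010) treat two budgets. Grandoni et al. (2014) treat any fixed number, using a theorem of Stromquist and Woodall (1985). Related roundings appear in school assignment (Santhini et al., 2025) and in colour-balanced matchings (Hogan et al., 2026). The errors in these results grow with the total number of criteria. Dependent rounding (Chekuri et al., 2011), applied to groups by Hastings et al. (2026), gives up a fraction of each group's value. A recent preprint (arXiv:2612.47190) rounds bipartite matchings with coloured arcs and weights in $[0,1]$ in polynomial time, losing $O(\log|E|)$ per colour.

We give the exact answer for the model of Felici et al., extended to any number $k$ of agents and to $q_a$ cost functions for agent $a$. Specifically, we

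- prove that nonnegative losses $\gamma_a$ can be guaranteed on all instances if and only if $\sum_a\max\{0,q_a-\gamma_a\}\le1$ (Theorem 8)
- find the corresponding assignment in polynomial time when $\sum_a q_a$ is fixed (Proposition 9)
- deduce a bound on the gap between EAP and its relaxation that is attained for every $k\ge2$ (Corollary 10).

The existence result holds for all $k$ and $q_a$. Unlike the logarithmic bound quoted above, it does not come with a polynomial algorithm when these numbers are part of the input.

The proof is topological and uses several known ideas. Extending a choice of matchings over a triangulation, one dimension at a time, follows Aharoni and Haxell (2000). Bounding homology by deletion and link sequences follows Meshulam (2003). Distributing cuts among their owners by a counting argument appears in Alishahi and Meunier (2017). The main new ingredient is Proposition 2, which acts as a gasoline lemma in every dimension. We combine it with a fixed-point argument in which an agent that exceeds its budget has fewer jobs displaced.

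Section 2 describes the model. Section 3 studies placements of jobs in which machines may be shared. Section 4 proves the main results, and Section 5 lists open questions.

## 2 Problem statement

Let $I$ be a set of $n$ jobs and $M$ a set of $n$ machines. The *assignment polytope* $\mathcal A\subseteq\mathbb R^{I\times M}$ consists of the nonnegative matrices with all row and column sums equal to one. Its integer points are the *assignments*. A pair $ij\in I\times M$ is an *arc*, and we identify a set of arcs with its incidence vector. For $x\in\mathcal A$, let $G(x)$ be the bipartite graph of the arcs with $x_{ij}>0$. It has a perfect matching by Birkhoff's theorem.

The jobs are partitioned into sets $I_1,\dots,I_k$, one for each agent. Agent $a$ has $q_a\ge1$ *criteria*
$$c_{as}(x)=\sum_{i\in I_a}\sum_{j\in M}c^s_{ij}x_{ij},\qquad s=1,\dots,q_a,$$
with finite costs $c^s_{ij}\ge0$. They may represent different resources or different scenarios. Put $Q=\sum_aq_a$, and let $c(x)\in\mathbb R^Q$ be the vector of all criteria. The *spread* of a criterion is
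$$\delta_{as}=\max_{i\in I_a}\Big(\max_j c^s_{ij}-\min_j c^s_{ij}\Big).$$

Fix $k$ and $q_1,\dots,q_k$. A vector $\gamma\in\mathbb R^k_+$ is a *guarantee* if, for every instance with these parameters and every $x\in\mathcal A$, there is an assignment $z$ with
$$c_{as}(z)\le c_{as}(x)+\gamma_a\delta_{as}\qquad\text{for all }a,s. \tag{1}$$
The assignment $z$ may use arcs outside $G(x)$. We write $t^+=\max\{0,t\}$.

To define the equilibrium, let $c^*_{as}$ be the minimum of $c_{as}$ on $\mathcal A$, and let $\bar c_{as}>c^*_{as}$ be a given disagreement cost. Set
$$r_a(x)=\max_s\frac{c_{as}(x)-c^*_{as}}{\bar c_{as}-c^*_{as}}.$$
EAP asks for the minimum $r^*$ of $\max_a r_a$ over all assignments. The minimum over $\mathcal A$ is denoted by $r^{LP}$ and is found by linear programming.

Felici et al. (2009) consider two agents $A,B$ with one criterion each. The disagreement cost of an agent is its least cost among the assignments that are optimal for the other. In that case $r^{LP}$ is the ratio that both agents obtain in the Kalai–Smorodinsky solution.

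**Example 1:** Number jobs and machines modulo $n=2m$, where $m\ge2$. Agent $A$ owns the odd jobs and agent $B$ the even ones. On machines $i$ and $i+1$, job $i$ costs $0$ if the machine is odd and $1$ if it is even. On all other machines it costs $2$.

Every $x\in\mathcal A$ has $c_A(x)+c_B(x)\ge m$. Equality holds only on the segment joining the assignments $i\mapsto i$ and $i\mapsto i+1$, whose cost pairs are $(0,m)$ and $(m,0)$. Thus $r^{LP}=1/2$, attained only at the midpoint. Rounding along the fractional cycle returns the two endpoints, each of value $1$. Corollary 10 below gives an assignment of value at most $1/2+1/m$.

## 3 Admissible placements

In this section $G$ is a bipartite graph on $I\cup M$ that has a perfect matching, and $\mathcal H$ is a family of subsets of $M$ totally ordered by inclusion.

A *placement* is a set $g$ of arcs of $G$ in which each job occurs at most once. Several jobs may share a machine. The placement is *complete* if every job occurs, and $M(g)$ denotes the set of machines it uses.

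We call $g$ *admissible* if, for every $H\in\mathcal H$, some matching of $G$ covers $H$ and uses no job that $g$ places outside $H$. Let $\Gamma=\Gamma(G,\mathcal H)$ be the family of admissible placements. It is closed under taking subsets, and it contains every perfect matching of $G$.

### 3.1 A vanishing property

All chain complexes are over $\mathbb Z_2$. Let $\mathcal F$ be a finite family of finite sets that contains every set lying between two of its members. It defines a chain complex with basis $\mathcal F$, graded by cardinality. The boundary of $U$ is the sum of those sets $U-v$, $v\in U$, that belong to $\mathcal F$. Let $h(\mathcal F)$ be the least degree in which the homology is nonzero, or $\infty$ if there is none.

For a set $V$ of ground elements and $W\subseteq V$, put $\mathcal F_W=\{U\setminus V:U\in\mathcal F,\ U\cap V=W\}$. Filter the complex by $|U\cap V|$. The successive quotients are direct sums of the complexes of the families $\mathcal F_W$, with degrees raised by $|W|$. Hence
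$$h(\mathcal F)\ge\min_{W\subseteq V}\big(|W|+h(\mathcal F_W)\big). \tag{2}$$

**Proposition 2:** *For every $T\subseteq M$, the family $\Gamma_T=\{g\in\Gamma:T\subseteq M(g)\}$ satisfies $h(\Gamma_T)\ge n$.*

**Proof:** Number the machines so that each nonempty member of $\mathcal H$ has the form $[t]=\{1,\dots,t\}$. Let $R$ be the set of these values of $t$. For $X\subseteq I$, let $\nu_\ell(X)$ be the largest size of a matching of $G$ between $X$ and $[\ell]$. This is the rank function of a transversal matroid on $I$.

Let $\Phi_\ell(X)$ consist of the placements $g$ of jobs from $X$ on machines from $[\ell]$ that use every machine of $T\cap[\ell]$ and satisfy
$$\nu_t\big(X\setminus\{\text{jobs that $g$ places outside }[t]\}\big)=t\qquad(t\in R,\ t\le\ell). \tag{3}$$
Thus $\Phi_n(I)=\Gamma_T$. For $Z\subseteq X$ define
$$\Phi_\ell(X,Z)=\{g\cup Y:\ Y\subseteq Z,\ g\in\Phi_\ell(X\setminus Y)\}.$$
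The ground elements of this family are arcs and jobs. The condition on $T$ is preserved by adding elements, and the other conditions are preserved by deleting them. So $h$ is defined for this family. We prove
$$h(\Phi_\ell(X,Z))\ge |Z|+\nu_\ell(X\setminus Z) \tag{4}$$
by induction on $\ell$ and, for fixed $\ell$, on $|Z|$. The proposition is the case $\ell=n$, $X=I$, $Z=\emptyset$.

For $\ell=0$ the family consists of all subsets of $Z$. Its homology vanishes if $Z\neq\emptyset$, so (4) holds. Now let $\ell\ge1$.

*Case 1: $\ell\in R$ and $\nu_\ell(X\setminus Z)<\ell$.* If $\nu_\ell(X)<\ell$, the family is empty. Otherwise, by the matroid property, some $i\in Z$ satisfies $\nu_\ell((X\setminus Z)+i)=\nu_\ell(X\setminus Z)+1$. Apply (2) with $V=\{i\}$. The two resulting families are $\Phi_\ell(X,Z-i)$ and $\Phi_\ell(X-i,Z-i)$. By induction,
$$h(\Phi_\ell(X,Z-i))\ge |Z|+\nu_\ell(X\setminus Z),\qquad 1+h(\Phi_\ell(X-i,Z-i))\ge |Z|+\nu_\ell(X\setminus Z).$$
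This gives (4).

*Case 2: $\ell\notin R$ or $\nu_\ell(X\setminus Z)=\ell$.* For every set $X\setminus Y$ with $Y\subseteq Z$, condition (3) for $t=\ell$ is now absent or automatic. Let $N$ be the set of neighbours of machine $\ell$ in $X$. Let $\mathcal F$ be the family of all sets
$$g'\cup\{i\ell:i\in J\}\cup Y,$$
where $J\subseteq N$ and $Y\subseteq Z$ are disjoint and $g'\in\Phi_{\ell-1}(X\setminus(J\cup Y))$.

Apply (2) to $\mathcal F$ with $V=\{i\ell:i\in N\cap Z\}$. This amounts to fixing $J_0=J\cap Z$. Rename each arc $i\ell$ with $i\in N\setminus Z$ as $i$. The family that remains after fixing $J_0$ is then
$$\Phi_{\ell-1}\big(X\setminus J_0,\ (Z\cup N)\setminus J_0\big).$$
By induction,
$$h(\mathcal F)\ge |Z|+|N\setminus Z|+\nu_{\ell-1}\big(X\setminus(Z\cup N)\big)\ge |Z|+\nu_\ell(X\setminus Z).$$
For the last inequality, take a largest matching between $X\setminus Z$ and $[\ell]$ and delete the jobs of $N\setminus Z$. The remaining matching avoids machine $\ell$.

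If $\ell\notin T$, then $\mathcal F=\Phi_\ell(X,Z)$ and we are done. Suppose $\ell\in T$. The members of $\mathcal F$ with $J=\emptyset$ span a subcomplex, which is that of $\Phi_{\ell-1}(X,Z)$. The quotient is the complex of $\Phi_\ell(X,Z)$. The long exact sequence gives
$$h(\Phi_\ell(X,Z))\ge\min\{h(\mathcal F),\ 1+h(\Phi_{\ell-1}(X,Z))\}.$$
Since $\nu_\ell\le\nu_{\ell-1}+1$, inequality (4) follows. □

### 3.2 Filling cycles with complete placements

Let $\mathcal B(\Gamma)$ be the vector space with basis the pairs $(g,T)$, where $g\in\Gamma$ and $T\subseteq M(g)$. Give $(g,T)$ degree $|g|-|T|$, and set
$$\partial(g,T)=\sum_{e\in g:\ T\subseteq M(g-e)}(g-e,T)+\sum_{j\in M(g)\setminus T}(g,T+j). \tag{5}$$
The two sums define commuting operators, each with square zero. Thus $\partial^2=0$.

Let $L_d(\Gamma)$ be the span of the pairs of degree $d$ in which $g$ is complete. Such pairs have $|T|=n-d$. In particular, $L_0(\Gamma)$ is spanned by the pairs $(g,M)$ with $g$ a perfect matching.

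**Proposition 3:** *Let $d\ge1$ and let $\xi\in L_{d-1}(\Gamma)$ satisfy $\partial\xi=0$. If $d=1$, assume that $\xi$ has an even number of terms. Then $\xi=\partial\eta$ for some $\eta\in L_d(\Gamma)$.*

**Proof:** Write $\mathcal B=\mathcal B(\Gamma)$ and filter it by $|g|$. For fixed $g$, the second sum in (5) defines a complex on all subsets of $M(g)$. Its homology vanishes unless $g=\emptyset$. So the homology of $\mathcal B$ is one-dimensional, generated by $(\emptyset,\emptyset)$ in degree zero.

The boundary of each pair of degree one has exactly two terms. Hence a chain of degree zero is a boundary precisely when it has an even number of terms. In all cases, therefore, $\xi=\partial\eta'$ for some $\eta'\in\mathcal B$ of degree $d$.

Let $\mathcal B'$ be the subcomplex spanned by the pairs with $|T|\ge n-d$. It contains $\xi$. Filter $\mathcal B/\mathcal B'$ by $|T|$. The successive quotients are sums of the complexes of the families $\Gamma_T$ with $|T|<n-d$, with degrees lowered by $|T|$. By Proposition 2, none has homology in degree $d$, so neither has $\mathcal B/\mathcal B'$.

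Since $\eta'$ is a cycle modulo $\mathcal B'$, we can write $\eta'=\eta+\partial\zeta$ with $\eta\in\mathcal B'$ of degree $d$. Then $\partial\eta=\xi$. Each pair in $\eta$ has $|g|=|T|+d\ge n$, so $\eta\in L_d(\Gamma)$. □

### 3.3 Placements as faces of a cube

For $D\subseteq g$, let $[g,D]$ be the face of $[0,1]^{I\times M}$ on which the coordinates in $g\setminus D$ equal one, those in $D$ are free, and all others equal zero. Its dimension is $|D|$. The faces of a polytope form a chain complex in which the boundary of a face is the sum of its facets. Define
$$\iota(g,T)=\sum_D\,[g,D],$$
where the sum is over all $D\subseteq g$ such that $g\setminus D$ is a matching with machine set $T$.

**Observation 4:** *The map $\iota$ is a chain map.*

**Proof:** Each term has $|D|=|g|-|T|$, so $\iota$ preserves degrees. The facets of $[g,D]$ are $[g-e,D-e]$ and $[g,D-e]$ for $e\in D$. Those of the first kind add up to the image of the first sum in (5).

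Consider a facet of the second kind. If the machine of $e$ belongs to $T$, then $g\setminus(D-e)$ has two arcs at that machine. The facet then occurs exactly twice and cancels. If the machine is $j\notin T$, the facet occurs once and is a term of $\iota(g,T+j)$. Every term of $\iota(g,T+j)$ arises in this way. □

## 4 Equilibrium between agents

Fix an instance and a point $x\in\mathcal A$. We weight the criteria by the points of the polytope
$$\Lambda=\Lambda_1\times\dots\times\Lambda_k\subseteq\mathbb R^Q,\qquad \Lambda_a=\Big\{\lambda_a\in\mathbb R^{q_a}_+:\sum_s\lambda_{as}\le1\Big\}.$$

### 4.1 Weighted relaxations and their prices

For $\lambda\in\Lambda$, give each arc $ij$ of $G(x)$ with $i\in I_a$ the weight $w_{ij}=\sum_s\lambda_{as}c^s_{ij}$. The dual of the AP on $G(x)$ maximises $\sum_i\alpha_i+\sum_j\beta_j$ subject to $\alpha_i+\beta_j\le w_{ij}$ for all $ij\in G(x)$.

An optimal dual solution can be chosen as a continuous, piecewise linear function of $\lambda$. To see this, let $\pi$ be an optimal perfect matching. By complementary slackness, $\beta$ is part of an optimal dual solution if and only if
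$$\beta_j\le\beta_{\pi(i)}+w_{ij}-w_{i\pi(i)}\qquad(ij\in G(x)),$$
and then $\alpha_i=w_{i\pi(i)}-\beta_{\pi(i)}$. Form the directed graph on $M$ with links $\pi(i)\to j$ of length $w_{ij}-w_{i\pi(i)}$. It has no negative cycle. Let $\beta_j$ be the least length of a path ending at $j$, allowing the empty path.

This $\beta$ is the componentwise largest nonpositive vector that is part of an optimal dual solution, so it does not depend on $\pi$. On the polytope of those $\lambda$ for which $\pi$ is optimal, each $\beta_j$ is a minimum of finitely many linear functions. Finitely many such polytopes cover $\Lambda$, which proves the claim.

With this choice, let $G_\lambda$ consist of the arcs of $G(x)$ with $\alpha_i+\beta_j=w_{ij}$. It contains $\pi$. Let $\mathcal H_\lambda$ consist of the sets $\{j:\beta_j\le t\}$ for $t\in\mathbb R$, and put $\Gamma_\lambda=\Gamma(G_\lambda,\mathcal H_\lambda)$.

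**Observation 5:** *Every complete $g\in\Gamma_\lambda$ satisfies $\lambda\cdot c(g)\le\lambda\cdot c(x)$.*

**Proof:** Write $g(i)$ for the machine of job $i$. As $g$ is complete and admissible, it places at least $|H|$ jobs in each $H\in\mathcal H_\lambda$. So, for each $\ell$, the $\ell$th smallest of the numbers $\beta_{g(i)}$ is at most the $\ell$th smallest of the numbers $\beta_j$. Using weak duality in the last step,
$$\lambda\cdot c(g)=\sum_i\alpha_i+\sum_i\beta_{g(i)}\le\sum_i\alpha_i+\sum_j\beta_j\le\lambda\cdot c(x).\qquad\square$$

**Proposition 6:** *There is a chain map $\Xi$ from the complex of faces of $\Lambda$ to that of $[0,1]^{I\times M}$ that sends vertices to vertices and has the following property. For each face $F$ of $\Lambda$, every term of $\Xi(F)$ has the form $[g,D]$, where $g$ is complete, $g\setminus D$ is a matching, and $g\in\Gamma_\lambda$ for some $\lambda\in F$.*

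**Proof:** Triangulate $\Lambda$ so that each of the piecewise linear functions $w_{ij}-\alpha_i-\beta_j$ and $\beta_j-\beta_{j'}$ has constant sign (positive, negative or zero) on the relative interior of every simplex. On the relative interior of a simplex $\sigma$, the objects $G_\lambda,\mathcal H_\lambda,\Gamma_\lambda$ are then constant. Denote them by $G_\sigma,\mathcal H_\sigma,\Gamma_\sigma$.

Let $\sigma'$ be a face of $\sigma$. By continuity, equalities that hold on the relative interior of $\sigma$ also hold on $\sigma'$. Strict inequalities that hold on the relative interior of $\sigma'$ also hold on that of $\sigma$. Therefore $G_\sigma\subseteq G_{\sigma'}$ and $\mathcal H_{\sigma'}\subseteq\mathcal H_\sigma$, and so $\Gamma_\sigma\subseteq\Gamma_{\sigma'}$.

A simplex $\tau$ of the barycentric subdivision corresponds to a chain $\sigma_0\subset\dots\subset\sigma_d$. Put $\Gamma(\tau)=\Gamma_{\sigma_0}$. Then $\Gamma(\tau')\subseteq\Gamma(\tau)$ whenever $\tau'$ is a face of $\tau$. Moreover, if $\tau$ lies in a face $F$ of $\Lambda$, then $\Gamma(\tau)=\Gamma_\lambda$ for a point $\lambda\in F$, namely the barycentre of $\sigma_0$.

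We define $\varphi(\tau)\in L_d(\Gamma(\tau))$ by induction on $d=\dim\tau$, so that $\partial\varphi=\varphi\partial$. For a vertex, take $(g,M)$ with $g$ any perfect matching in $\Gamma(\tau)$. For $d\ge1$, the chain $\varphi(\partial\tau)$ is a cycle in $L_{d-1}(\Gamma(\tau))$, and it has an even number of terms if $d=1$. Proposition 3 supplies $\varphi(\tau)$.

Finally, let $\Xi(F)$ be the sum of $\iota\varphi(\tau)$ over the simplices $\tau\subseteq F$ with $\dim\tau=\dim F$. This is a composition of three chain maps: subdivision, $\varphi$ and $\iota$. Its terms have the stated form. □

### 4.2 Rounding to a matching

Given budgets $b\in\mathbb R^Q$, define the *overrun* of agent $a$ at a point $y\in\mathbb R^{I\times M}$ by
$$o_a(y)=\max_s\big(c_{as}(y)-b_{as}\big)^+.$$
By the definition of $\Lambda$,
$$\sum_a o_a(y)=\max_{\lambda\in\Lambda}\lambda\cdot(c(y)-b). \tag{6}$$

**Proposition 7:** *For every $x\in\mathcal A$ and $b\in\mathbb R^Q$, the graph $G(x)$ has a matching $\mu$ with the following properties, where $u_a$ is the number of jobs of agent $a$ that $\mu$ leaves unassigned:*

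i. *$u_a\le q_a$ for all $a$, and $o_a(\mu)=0$ whenever $u_a=q_a$;*

ii. *$\sum_a o_a(\mu)\le\sum_a o_a(x)$.*

**Proof:** There are finitely many matchings, and for each of them these conditions are closed in $b$. It is thus enough to treat a dense set of vectors $b$.

For a nonempty face $F$ of $\Lambda$, let $K_F$ be its normal cone. It consists of the vectors $v$ for which every point of $F$ maximises $\lambda\cdot v$ over $\Lambda$. It has dimension $Q-\dim F$, and its facets are the cones $K_{F'}$ such that $F$ is a facet of $F'$. Write $\operatorname{lin}P$ for the linear space parallel to the affine hull of a set $P$.

Consider the sets $c(C)-K_F$, where $C$ is a face of the unit cube. Choose $b$ outside all those of dimension less than $Q$. Such vectors are dense, and they satisfy
$$c(C)\cap(b+K_F)\ne\emptyset\quad\Longrightarrow\quad c(\operatorname{lin}C)+\operatorname{lin}K_F=\mathbb R^Q. \tag{7}$$
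We say that $C$ *meets* $F$ when this intersection is nonempty. By (7), this forces $\dim C\ge\dim F$. Let $\Theta(C)$ be the sum of the faces $F$ with $\dim F=\dim C$ that $C$ meets.

*Step 1: $\Theta$ is a chain map that sends vertices to vertices.* The normal cones of the vertices of $\Lambda$ cover $\mathbb R^Q$, and any two intersect in the normal cone of a face of positive dimension. Hence a vertex of the cube meets exactly one vertex of $\Lambda$.

Now let $\dim C=d\ge1$, and let $E$ be a face of $\Lambda$ of dimension $d-1$. Put
$$P=\{y\in C:c(y)-b\in K_E\}.$$
If $P$ is empty, $E$ occurs in neither $\Theta\partial C$ nor $\partial\Theta C$. Otherwise, by (7), the points $y$ of the affine hull of $C$ with $c(y)-b\in\operatorname{lin}K_E$ form a line. The bounded set $P$ is cut out of this line by the facet inequalities of $C$ and of $K_E$.

No point of $P$ makes two of these inequalities tight, because a face of the cube would then meet a face of $\Lambda$ of larger dimension. An inequality that is tight at a point of $P$ is not tight on the whole line, by (7) applied to the corresponding pair of faces of equal dimension.

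So $P$ is a segment of positive length, and exactly two inequalities are tight somewhere on it, one at each end. These inequalities correspond to the facets of $C$ that meet $E$ and to the terms of $\Theta(C)$ that have $E$ as a facet. The coefficients of $E$ in $\Theta\partial C$ and $\partial\Theta C$ are therefore equal modulo two.

*Step 2: a fixed face.* The composition $\Theta\Xi$ maps the complex of faces of $\Lambda$ to itself and sends vertices to vertices. The homology of this complex is $\mathbb Z_2$ in degree zero and vanishes elsewhere, so $\Theta\Xi$ induces the identity on it.

The Hopf trace formula states that a chain endomorphism of a finite-dimensional complex over a field has the same alternating sum of traces on chains as on homology (see Munkres, 1984, §22). Here that sum is $1$. Consequently some face $F$ occurs in $\Theta\Xi(F)$. Hence there are a term $[g,D]$ of $\Xi(F)$ and a point $y\in[g,D]$ with
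$$c(y)-b\in K_F.$$
By Proposition 6, $g$ is complete, $g\in\Gamma_\lambda$ for some $\lambda\in F$, and $\mu=g\setminus D$ is a matching of $G(x)$. Also $|D|=\dim F$. Since $\mu\le y\le g$ and the costs are nonnegative, $c(\mu)\le c(y)\le c(g)$.

*Step 3: properties of $\mu$.* Write $F=F_1\times\dots\times F_k$, with $F_a$ a face of $\Lambda_a$. Then $K_F=K_{F_1}\times\dots\times K_{F_k}$. As $g$ is complete, exactly $u_a$ arcs of $D$ belong to jobs of agent $a$. The cost vectors of these arcs lie in the coordinate block of agent $a$. Condition (7), read in this block, gives
$$u_a\ge q_a-\dim K_{F_a}=\dim F_a.$$
But $\sum_au_a=|D|=\sum_a\dim F_a$. Thus $u_a=\dim F_a\le q_a$ for every $a$. If $u_a=q_a$, then $K_{F_a}=\{0\}$, so $c_{as}(\mu)\le c_{as}(y)=b_{as}$ for all $s$. This proves (i).

Since $\lambda\in F$ and $c(y)-b\in K_F$, the maximum in (6) at $y$ is attained by $\lambda$. Observation 5 now gives
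$$\sum_ao_a(\mu)\le\sum_ao_a(y)=\lambda\cdot(c(y)-b)\le\lambda\cdot(c(g)-b)\le\lambda\cdot(c(x)-b)\le\sum_ao_a(x).$$
This proves (ii). □

### 4.3 Quality of the rounded assignments

We can now prove the main result.

**Theorem 8:** *Let $k\ge1$ and $q_1,\dots,q_k\ge1$. A vector $\gamma\in\mathbb R^k_+$ is a guarantee if and only if*
$$\sum_{a=1}^k(q_a-\gamma_a)^+\le1. \tag{8}$$

**Proof:** Put $\theta_a=(q_a-\gamma_a)^+$.

*Sufficiency.* In each criterion, subtract from the costs of each job their minimum. This changes the criterion by a constant on $\mathcal A$. Then divide each criterion of positive spread by its spread. Criteria of spread zero become identically zero and satisfy (1) trivially. All costs now lie in $[0,1]$, and it suffices to find $z$ with $c_{as}(z)\le c_{as}(x)+\gamma_a$.

Apply Proposition 7 with $b_{as}=c_{as}(x)-\theta_a$. Then $o_a(x)=\theta_a$, so (ii) and (8) give $o_a(\mu)\le1$ for every $a$. By (i), either $u_a\le q_a-1$, or $u_a=q_a$ and $o_a(\mu)=0$. In both cases
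$$u_a+o_a(\mu)\le q_a.$$
Extend $\mu$ to an assignment $z$ in any way. Then
$$c_{as}(z)\le c_{as}(\mu)+u_a\le b_{as}+o_a(\mu)+u_a\le c_{as}(x)+q_a-\theta_a\le c_{as}(x)+\gamma_a.$$

*Necessity.* Suppose $\sum_a\theta_a>1$. Let $S=\{a:\theta_a>0\}$ and $p_a=\theta_a/\sum_{a'}\theta_{a'}$. Then $p_a+\gamma_a<q_a$ for $a\in S$. Choose $0<\varepsilon<1$ such that
$$p_a+\gamma_a<q_a-\varepsilon\qquad(a\in S),$$
and an integer $m\ge3$ with $\varepsilon m\ge2Q^2$. We build an instance and a point $x$ from the following disjoint parts.

- Each agent outside $S$ has one job, which costs $0$ on a private machine. The point $x$ assigns it there.
- Each agent in $S$ has one *special* job. There are $|S|$ special machines. All but the last cost $0$ for every special job, in every criterion. On this part, $x$ is a convex combination of assignments in which the last machine goes to agent $a$ with weight $p_a$.
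- Each agent $a\in S$ has a *ring* for every $s=1,\dots,q_a-1$. It consists of $m$ jobs and $m$ machines, numbered modulo $m$. Job $i$ has a left arc to machine $i$, costing $\varepsilon$ in criterion $s$, and a right arc to machine $i+1$, costing $\varepsilon$ in criterion $q_a$. These arcs cost $0$ in the other criteria, and $x$ equals $1/2$ on each of them.

All remaining arcs are *penalised*: they cost $1$ in every criterion of the owner of the job. All spreads are at most $1$. For $a\in S$, writing $q=q_a$, we have
$$c_{as}(x)=\frac{\varepsilon m}2+p_a\quad(s<q),\qquad \sum_{s=1}^qc_{as}(x)=(q-1)\varepsilon m+qp_a.$$

Suppose that $z$ satisfies (1), and let $v_a$ be the number of jobs of $a\in S$ that use penalised arcs. Then
$$\sum_sc_{as}(z)\ge(q-1)\varepsilon m+v_a(q-\varepsilon).$$
Summing (1) over $s$ gives $v_a(q-\varepsilon)\le q(p_a+\gamma_a)<q(q-\varepsilon)$. Thus $v_a\le q-1$.

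Some special job uses a penalised arc. Let $a$ be its owner. Then $q\ge2$, and at most $q-2$ ring jobs of $a$ are penalised. Some ring $s$ of this agent therefore has no penalised job. It must use all its left arcs or all its right arcs.

In the first case $c_{as}(z)\ge\varepsilon m$. But (1) gives $c_{as}(z)<\varepsilon m/2+q\le\varepsilon m$, a contradiction.

In the second case $c_{as}(z)=v_a\le q-1$. The other $q-1$ criteria then sum to at least $(q-1)\varepsilon m-(q-1)$. By (1), their sum is less than $(q-1)\varepsilon m-\varepsilon m/2+(q-1)q$. Hence $\varepsilon m/2<q^2-1$, which contradicts the choice of $m$. □

If all agents have $q$ criteria, the least guarantee common to all of them is exactly $q-1/k$. For $q=1$ this is $1-1/k$. For $k=1$, which is the AP with $q$ cost scenarios, it is $q-1$. In the two-agent model of Felici et al. (2009), the guarantees are exactly the nonnegative pairs with $\gamma_A+\gamma_B\ge1$.

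### 4.4 Computational complexity

**Proposition 9:** *Let $Q$ be fixed. Given rational costs, a rational $x\in\mathcal A$ and a rational $\gamma\ge0$ satisfying (8), an assignment satisfying (1) can be found in polynomial time.*

**Proof:** Compute a vertex $x'$ of $\{y\in\mathcal A:c(y)\le c(x)\}$ and a maximal spanning forest of $G(x')$. The vectors supported on $G(x')$ with zero row and column sums form a linear space. Its dimension is the number of arcs outside the forest. If this exceeded $Q$, the space would contain a nonzero vector $v$ with $c(v)=0$. Small moves from $x'$ in both directions $\pm v$ would then be feasible, which is impossible at a vertex. So at most $Q$ arcs lie outside the forest.

Apply the proof of Theorem 8 to $x'$. It gives a matching $\mu\subseteq G(x')$ that misses at most $Q$ jobs and all of whose completions satisfy (1). To find it, enumerate the missed jobs, the missed machines and the arcs used outside the forest. There are at most $2^Q(n+1)^{2Q}$ choices.

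Each choice determines at most one matching, because a forest has at most one perfect matching, and that is found by repeatedly matching a leaf. Complete each matching obtained to an assignment and test (1). □

### 4.5 Bounds for the equilibrium problem

For each agent choose $\rho_a>0$ with $\delta_{as}\le\rho_a(\bar c_{as}-c^*_{as})$ for all $s$. Thus $\rho_a$ bounds the effect of a single job on the ratio of agent $a$.

**Corollary 10:** *If $t\ge0$ satisfies $\sum_a(q_a-t/\rho_a)^+\le1$, then $r^{LP}\le r^*\le r^{LP}+t$. For fixed $Q$ and rational data, an assignment of value at most $r^{LP}+t$ can be found in polynomial time. In particular, with one criterion per agent,*
$$r^*-r^{LP}\le\Big(1-\frac1k\Big)\max_a\rho_a, \tag{9}$$
*and for two such agents,*
$$r^*-r^{LP}\le\frac{\rho_A\rho_B}{\rho_A+\rho_B}. \tag{10}$$
*For every $k\ge2$ some instance attains (9), and for $k=2$ it also attains (10).*

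**Proof:** Apply Theorem 8 and Proposition 9 to an optimum $x$ of the relaxation, with $\gamma_a=t/\rho_a$. The resulting assignment has $r_a(z)\le r_a(x)+t$ for every $a$. The right-hand sides of (9) and (10) satisfy the condition on $t$.

For equality, give each agent one job. Let one machine cost $1$ and the other $k-1$ cost $0$ for all jobs. Every agent has minimum cost $0$. Take the disagreement costs equal to $1$, which for $k=2$ agrees with Felici et al. (2009). We may then take $\rho_a=1$, and we have $r^{LP}=1/k$ and $r^*=1$. □

The bound (10) is less than $\min\{\rho_A,\rho_B\}$. The equilibrium value is therefore close to the Kalai–Smorodinsky value as soon as single jobs have little effect on *one* of the two agents.

Any assignment that dominates $z$ also satisfies (1), so the bounds are always met by a Pareto-optimal assignment. The algorithm of Proposition 9 need not return one.

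## 5 Conclusions and future work

Condition (8) describes all the losses that can be promised to the agents, on every instance, when a fractional assignment is made integer. An agent needs an allowance of one job for each of its criteria. Exactly one job's worth can be saved in total, and the agents may divide this saving in any proportions. The result applies to every fractional assignment, so it also covers bargaining solutions that give the agents unequal weights.

Two questions remain open here. The first is whether an assignment satisfying (1) can be found in polynomial time when the number of agents is part of the input. The second is whether the bounds of Corollary 10 improve branch-and-bound methods for EAP in practice, which we have not tested.

## References

'Achieving fairness with hard constraints in scheduling, matching, and matroid intersection', preprint, arXiv:2612.47190.

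Aharoni, R. and Haxell, P. (2000) 'Hall's theorem for hypergraphs', *Journal of Graph Theory*, Vol. 35, pp.83–88.

Alishahi, M. and Meunier, F. (2017) 'Fair splitting of colored paths', *Electronic Journal of Combinatorics*, Vol. 24, No. 3, P3.41.

Berger, A., Bonifaci, V., Grandoni, F. and Schäfer, G. (2011) 'Budgeted matching and budgeted matroid intersection via the gasoline puzzle', *Mathematical Programming*, Vol. 128, pp.355–372.

Chekuri, C., Vondrák, J. and Zenklusen, R. (2011) 'Multi-budgeted matchings and matroid intersection via dependent rounding', *Proceedings of SODA 2011*, pp.1080–1097.

Felici, G., Mecoli, M., Mirchandani, P.B. and Pacifici, A. (2009) 'Equilibrium in a two-agent Assignment Problem', *International Journal of Operational Research*, Vol. 6, No. 1, pp.4–26.

Grandoni, F., Ravi, R., Singh, M. and Zenklusen, R. (2014) 'New approaches to multi-objective optimization', *Mathematical Programming*, Vol. 146, pp.525–554.

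Grandoni, F. and Zenklusen, R. (2010) 'Optimization with more than one budget', arXiv:1002.2147.

Hastings, J., Oren, S. and Reingold, O. (2026) 'Multigroup max-min allocation of indivisible items', arXiv:2612.23718.

Hogan, E., Scott, A. and Tsarev, D. (2026) 'Colour-balanced subgraphs', arXiv:2604.09449.

Lenstra, J.K., Shmoys, D.B. and Tardos, É. (1990) 'Approximation algorithms for scheduling unrelated parallel machines', *Mathematical Programming*, Vol. 46, pp.259–271.

Meshulam, R. (2003) 'Domination numbers and homology', *Journal of Combinatorial Theory, Series A*, Vol. 102, pp.321–330.

Munkres, J.R. (1984) *Elements of Algebraic Topology*, Addison-Wesley, Menlo Park.

Santhini, K.A., Munagala, K., Nasre, M. and Sankar, G.S. (2025) 'Group fairness and multi-criteria optimization in school assignment', *Proceedings of FORC 2025*, LIPIcs, Vol. 329, Article 20.

Shchepin, E.V. and Vakhania, N. (2005) 'An optimal rounding gives a better approximation for scheduling unrelated machines', *Operations Research Letters*, Vol. 33, pp.127–133.

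Shmoys, D.B. and Tardos, É. (1993) 'An approximation algorithm for the generalized assignment problem', *Mathematical Programming*, Vol. 62, pp.461–474.

Stromquist, W. and Woodall, D.R. (1985) 'Sets on which several measures agree', *Journal of Mathematical Analysis and Applications*, Vol. 108, pp.241–248.
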